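# Optimality of Myopic Policy for Restless Multi-Armed Bandits with Renewal Arms and Multiple Plays

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study restless bandits with $n$ independent and stochastically identical arms, of which $m$ are played in each slot. The slots in which an arm is bad form a renewal process. A failure resets the arm but a success does not, so the state of an arm is in general infinite-dimensional. We prove that if the renewal sequence is log-convex and the initial states are ordered, the myopic policy is a round robin and stochastically minimizes the number of failures, for all $n$, all $m$ and all horizons. Log-convexity is also necessary for this property of round robin. The result extends the known theorems for two-state Markov channels to hidden Markov channels of any size with one bad state and to heavy-tailed channels. When the gaps between bad slots have tail exponent $\alpha\in(1,2)$, the least achievable failure rate has order $(n/m)^{-(2-\alpha)/(\alpha-1)}$.**

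## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among stochastic arms and must weigh present reward against information. If unplayed arms are frozen, an index policy is optimal [2]. If they keep evolving, as in Whittle's restless bandit [3], the problem is PSPACE-hard [4], and exact solutions are rare.

One exact solution comes from channel access. For identical, positively correlated two-state Markov channels, the myopic policy is a round robin that needs no channel parameters. It is optimal for two channels [5], for any number of channels [6], and for any number of simultaneous plays [7]. Mansourifard, Javidi and Krishnamachari [1] abstracted the single-play result to arms with a real state, monotone affine dynamics and a reset after each play. They asked whether optimality extends to multi-dimensional states.

Other extensions also let each play restart the arm. Liu, Weber and Zhao [8] treat general reset processes, with an optimality result that is asymptotic for non-Markov arms. Ouyang and Teneketzis [9] and Wang, Chen and Yu [10] give sufficient conditions for finite chains whose state is revealed when played. See [11, Sec. 7] for a survey. Closest to our setting, Xiao, Liu and Zhao [12] model self-similar traffic by a hierarchy of hidden chains. They show that the myopic policy is still a round robin, and report that its performance is comparable to the optimum.

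In this work only a failure resets an arm. Let $u_k$ be the probability that an arm is bad $k$ slots after a bad slot. We prove the following.

- If $u$ is log-convex, round robin is myopic and minimizes every tail probability of the number of failures, for any number of arms and plays (Theorem 1).
- For every $n>m$, log-convexity is necessary for this optimality (Theorem 2).
- For two-state Markov channels, throughput saturates geometrically fast as channels are added [5]. For heavy-tailed channels, the optimal failure rate instead tends to zero as a power of $n/m$ (Theorem 3).

For a two-state chain, log-convexity is exactly nonnegative correlation. Theorem 1 therefore contains the positively correlated results of [6] and [7]. It does not contain the whole class of [1], in which playing may alter an arm.

The main difficulty is that the arms cannot be kept ranked. Under a general policy, an arm seen good once and recently may be better for the next slot, while an arm seen good for a long time in the past is better for later slots. We restore a ranking by giving the player side information that round robin has no use for.

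Three ingredients are borrowed. Log-convex renewal sequences go back to Kaluza [15], and their description by random coverings is classical [16], [17]. Bounding a control problem through side information is a standard device [19]. Lemma 3 is an analogue of the pair of inequalities used for two-state chains in [7], [8]. The choice of side information and Lemma 4 are the main new steps.

Section II gives the model, and Section III defines the policies. Section IV proves optimality. Section V treats necessity and throughput, and Section VI concludes.

## II. Problem Formulation

Slots are indexed by $t=1,\dots,T$. In each slot the player chooses $m$ distinct arms, where $1\le m<n$. A chosen arm earns one unit if it is good, and *fails* if it is bad. Only the chosen arms are observed. We assume the following.

- The sets $Z_1,\dots,Z_n$ of bad slots are independent and are not affected by the player.
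- Each $Z_j$ is a delayed renewal process. The gap $Y\in\{1,2,\dots,\infty\}$ between bad slots has the same law for all arms, and $P(Y=1)>0$.

Let $u_0=1,u_1,u_2,\dots$ be the renewal sequence of $Y$. All its terms are positive. With $s_j(t)=P(t\in Z_j)$, we have for $t_1<\dots<t_r$

$$P(t_1,\dots,t_r\in Z_j)=s_j(t_1)\prod_{i=1}^{r-1}u_{t_{i+1}-t_i}.\tag{1}$$

By inclusion–exclusion, these probabilities determine the law of $Z_j$.

The state of an arm is the sequence $s=(s(1),s(2),\dots)$ of conditional probabilities that it is bad in the current slot, the next slot, and so on. The expected reward is $R(s)=1-s(1)$. Let $\tau$ be the left shift and let $s_0=(u_1,u_2,\dots)$. The next state is

$$\begin{cases}\tau(s)&\text{if the arm is not played},\\ s_0&\text{if it is played and fails},\\ \dfrac{\tau(s)-s(1)s_0}{1-s(1)}&\text{if it is played and succeeds}.\end{cases}\tag{2}$$

As in [1], $R$ and $\tau$ are affine and a failure resets the state. Here the state is a sequence, and a success retains the past.

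A policy $\pi$ may be randomized and may depend on the whole history. Let $F_t^\pi$ be its number of failures in slots $1,\dots,t$. For $0\le\beta\le1$, its expected discounted reward is

$$J_T^\pi=m\sum_{t=1}^T\beta^{t-1}-\sum_{t=1}^{T-1}(\beta^{t-1}-\beta^t)E[F_t^\pi]-\beta^{T-1}E[F_T^\pi].\tag{3}$$

## III. Optimal Policy and the Myopic Policy

We call $\pi^*$ *stochastically optimal* if

$$E[g(F_T^{\pi^*})]\le E[g(F_T^\pi)]\tag{4}$$

for every policy $\pi$, every $T$ and every nondecreasing $g$. By (3), such a policy maximizes $J^\pi_T$ for all $\beta$ and $T$. Letting $T\to\infty$, it also maximizes the infinite-horizon discounted and average rewards. A stochastically optimal policy need not exist, since each pair $(T,g)$ has its own dynamic program.

A policy is *myopic* if it always plays $m$ arms with the largest values of $R(s)$.

The *round-robin* policy keeps the arms in a queue, initially $(1,\dots,n)$. It plays the first $m$ arms and moves those that fail to the tail. It needs no knowledge of $u$, $T$ or $g$.

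## IV. Optimality of Myopic Policy

We use two conditions.

*C1:* $u$ is log-convex, that is, $u_k^2\le u_{k-1}u_{k+1}$ for all $k\ge1$.

*C2:* The initial states are positive and ordered. With $s_{n+1}(t):=u_{t-1}$, each ratio $s_j(t)/s_{j+1}(t)$, $1\le j\le n$, is nondecreasing in $t$ and at most 1.

Under *C1* the ratios $u_{k+1}/u_k$ are nondecreasing. They are at most 1 because $u$ is bounded. Hence *C2* holds if the arms are sorted by the time since their last known bad slot, so that $s_j(t)=u_{t+a_j}$ with $a_1\ge\dots\ge a_n\ge0$. It also holds for stationary arms, where $s_j(t)=1/E[Y]>0$.

Condition *C1* holds in the following models.

1. *Two-state chains with $b=p_{11}-p_{01}\ge0$.* Here $u_k=\gamma+(1-\gamma)b^k$ for some $\gamma\in[0,1]$. If arm $j$ is initially good with probability $\omega_j$, then $s_j(t)/u_{t-1}=1-\omega_jb^{t-1}/u_{t-1}$. Since $b^k/u_k$ is nonincreasing, *C2* holds whenever $1>\omega_1\ge\dots\ge\omega_n$. The boundary cases of [6], [7] follow by continuity.
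2. *Reversible chains with one bad state.* For a finite irreducible reversible chain with nonnegative eigenvalues, $u$ is a nonnegative combination of geometric sequences, hence log-convex. An example is a lazy birth–death fading channel that is in outage in its lowest state.
3. *Layered channels.* If an arm is bad exactly when several independent layers are all bad, the renewal sequences multiply, which preserves *C1*. This covers hierarchies of positively correlated chains of the kind used in [12]. With a memoryless layer, it covers Gilbert's positively correlated burst-noise channel [13].
4. *Heavy-tailed gaps.* If $P(Y=k)$, $k\ge1$, is positive and log-convex, then $u$ is log-convex [18]. This covers mixtures of geometric laws, and the Pareto law $P(Y\ge k)=k^{-\alpha}$ of [14].

**Theorem 1:** *Under C1 and C2, for all $1\le m<n$, round robin is myopic and stochastically optimal.*

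*Proof:* Fix $T$ and a nondecreasing $g$. Lemma 1 represents the good slots of an arm as a union of random intervals. We then define a queue rule in which some arms are temporarily exempt from failure. Lemmas 2 and 3 compare queue orders under this rule. Lemma 4 shows that inspecting an arm never lowers the expected cost of the rule. A submartingale argument then gives (4).

For $2-n\le\sigma\le T$ and $\max(\sigma,1)\le t\le T$, define

$$G_\sigma(t)=\begin{cases}s_j(t)/s_{j+1}(t),&\sigma=j+1-n,\ 1\le j\le n,\\ u_{t-\sigma+1}/u_{t-\sigma},&\sigma\ge2,\end{cases}$$

and put $G_\sigma(T+1)=1$. Each $G_\sigma$ is positive and nondecreasing.

An arm of *date* $f\in\{1-n,\dots,T\}$ carries random *shields*. For $f<\sigma\le T$ and $\max(\sigma,1)\le d\le T$, the shield $(\sigma,d)$ is present with probability $1-G_\sigma(d)/G_\sigma(d+1)$. All shields of all arms are independent. The shield $(\sigma,d)$ is *born* at $\sigma$, *ends* at $d$, and covers the slots in $[\sigma,d]$. An arm is bad in the slots that none of its shields covers.

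By telescoping, $G_\sigma(t)$ is the probability that no shield born at $\sigma$ ends at $t$ or later. An arm of date $f\le t$ is therefore bad in slot $t$ with probability

$$h_f(t)=\prod_{\sigma=f+1}^tG_\sigma(t)>0,$$

which is nondecreasing in $f$.

**Lemma 1:** *(a) The bad slots of an arm of date $j-n$ have the law of $Z_j\cap[1,T]$.*

*(b) Fix a slot $c$. For an arm of date $f\le c$, let $D$ be the maximum of $c$ and the ends of its shields born by time $c$. Let $\mu_f$ be the law of $D$, and put $\nu_f=\mu_f/h_f(c)$. If $f\le f'\le c$, then $\nu_f\ge\nu_{f'}$ as measures.*

*Proof:* (a) The arm is bad at $t_1<\dots<t_r$ exactly when no shield born by $t_1$ reaches $t_1$ and no shield born in $(t_i,t_{i+1}]$ reaches $t_{i+1}$. These events are independent. Their probabilities are $h_{j-n}(t_1)=s_j(t_1)$ and $h_{t_i}(t_{i+1})=u_{t_{i+1}-t_i}$, in agreement with (1).

(b) With probability $h_f(c)/h_{f'}(c)$, no shield born in $(f,f']$ reaches $c$. Given this event, $D$ has law $\mu_{f'}$. ■

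We now define the queue rule. A *position* consists of a queue $q$, a failure count $k$, and an integer $\ell_j\le T$ for each arm. Arm $j$ is *locked* in slot $r$ if $r\le\ell_j$. Let $L_r$ be the set of locked arms, and put

$$N_r(j)=L_r\cup\{j\}\cup\{\text{arms ahead of }j\text{ in slot }r\}.$$

The *rule with $m$ servers* serves the unlocked arms $j$ with $|N_r(j)|\le m$. These are the first $(m-|L_r|)^+$ unlocked arms. Each served arm that is bad fails, adds 1 to $k$, and moves to the tail. The rule creates no new locks. Its cost is $g(k)$ after slot $T$. Without locks it is round robin.

The rule has three elementary properties.

- *P1:* Until $j$ fails, $N_r(j)$ can only shrink. So an arm that is served stays served until it fails, provided the number of servers does not decrease.
- *P2:* Arms that fail in the same slot are unlocked and have no surviving shields, so they are interchangeable. The order in which they join the tail does not affect the expected cost, and we choose it as convenient.
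- *P3:* If $|N_r(j)|\le m$, permuting $j$ and the arms ahead of it does not affect the expected cost. In either order each of them is locked or served until it fails, and $N_r$ is unchanged for all other arms.

**Lemma 2:** *Start the rule in slot $t$ with $z$ immediately ahead of an unlocked arm $y$. Shields born before $t$ may be fixed or random, independently across arms. Let $c\in[t,T+1]$ be such that $z$ cannot fail before slot $c$, $z$ is unlocked from slot $c$ on, and the bad sets of $y$ and $z$ in $[c,T]$ have the same law. Then exchanging $y$ and $z$ at the start of slot $c$, if $y$ has not yet failed, does not change the expected cost.*

*Proof:* If $y$ is served before $c$ and has not failed, then $|N_c(y)|\le m$ by *P1*, and *P3* applies.

The event that $y$ is not served before $c$ depends only on the other $n-2$ arms. So does the position reached on that event. There, the exchange amounts to swapping two independent, identically distributed bad sets. ■

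The shields of arm $j$ born before $t$ affect the slots from $t$ on only through $D_j$, the maximum of $t-1$ and their ends. Let $v_t(q,k)$ be the expected cost of the rule from slot $t$, given $\ell$ and $D$. We omit $\ell$ and $D$ from the notation. Thus $v_{T+1}(q,k)=g(k)$.

**Lemma 3:** *Let $y$ be unlocked in slot $t$. Let $q'$ be obtained from $q$ by moving $y$ zero or more places toward the tail. For all $\ell$ and $D$,*

$$v_t(q,k)\le v_t(q',k+1).\tag{5}$$

*If also $D_y=t-1$, then*

$$v_t(q',k)\le v_t(q,k).\tag{6}$$

*Proof:* Both statements hold at $T+1$. Assume that they hold at all times after $t$.

To prove (5), condition on the shields born at $t$. Let $S$ and $S'$ be the sets served under $q$ and $q'$. Either $S'=S$, or $S'$ is obtained from $S$ by replacing $y$ with an unlocked arm $z$. Let $B$ be the set of bad arms in $S\cap S'$.

If $y\in B$, the two queues agree after the slot, and (5) at $t+1$ applies. Otherwise, move $B$ to the tail in both queues to get $\tilde q$ and $\tilde q'$, and put $\tilde k=k+|B|$. The queue $\tilde q'$ is $\tilde q$ with $y$ moved toward the tail. If $S=S'$, then (5) at $t+1$ again applies. If $S\ne S'$, we compare both runs with $v_{t+1}(\tilde q',\tilde k+1)$.

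- The first run costs at most this much. If $y$ is good, this is (5). If $y$ is bad, the run has count $\tilde k+1$ and $y$ at the tail with $D_y=t$, so (6) applies.
- The second run costs at least this much. If $z$ is good, there is equality. If $z$ is bad, apply (5) to $z$.

To prove (6), it suffices to take $q=(\dots,y,z,\dots)$ and $q'=(\dots,z,y,\dots)$. For $c\in[t,T+1]$, consider the run that starts from $q'$ and exchanges $y$ and $z$ at the start of slot $c$ if neither has failed. Call it run $c$, and let $K(c)$ be its expected cost. Then $K(t)=v_t(q,k)$. For $c^*=\max(D_z,\ell_z)+1$, Lemma 2 gives $K(c^*)=v_t(q',k)$.

Let $t\le c<c^*$, so that $z$ cannot fail in slots up to $c$. Runs $c$ and $c+1$ are in the same position at the start of slot $c+1$, after the exchange, with one exception. The exception is that run $c$ serves $y$ in slot $c$, run $c+1$ serves $z$ instead, and $y$ is bad. Then run $c$ has one more failure and has $y$ further back. By (5) at $c+1$, we get $K(c)\ge K(c+1)$. Hence $K(t)\ge K(c^*)$. ■

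We can now describe the side information. To *inspect* an unlocked arm $y$ in slot $t$ is to learn

$$\lambda=\min\{d\ge t:\ y\text{ has a shield }(\sigma,d)\text{ with }\sigma\le t\},$$

with $\lambda=\infty$ if $y$ is bad. Thus a success reveals the *earliest* end among the current shields, and reveals nothing about shields that end later.

If $\lambda<\infty$, we set $\ell_y=\lambda$ and leave the date and place of $y$ unchanged. If $\lambda=\infty$, we add 1 to $k$, move $y$ to the tail, and set $f_y=\ell_y=t$. In this case the lock records that $y$ has used a server in slot $t$.

Let $X=(q,k,\ell,f)$ be a position together with dates $f_j\le t$. Let $W_t(X)$ be the expected cost of the rule from slot $t$ when the arms carry independent shields with these dates.

**Lemma 4:** *Suppose the dates in $X$ are nondecreasing along the queue. Let $X^y$ be the random result of inspecting any unlocked arm $y$ in slot $t$. Then*

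$$E[W_t(X^y)]\ge W_t(X).\tag{7}$$

*Proof:* *Step 1: the promoted rule.* This rule starts from $X$. In each slot $r\le\lambda$ in which $y$ has not yet failed, it selects the served arms as if $y$ were at the head. The actual place of $y$ changes only through failures. Let $P$ be its expected cost. We claim that

$$E[W_t(X^y)]\ge P.\tag{8}$$

If $\lambda=d<\infty$, then $y$ is good through slot $d$, so promoting it is the same as locking it. The event $\{\lambda=d\}$ involves only shields of $y$ that end by $d$. The conditional cost of the promoted rule is therefore $W_t(X^y)$.

If $\lambda=\infty$, the promoted rule is the plain rule with $y$ at the head and with date $t$. When $|L_t|<m$, the arm $y$ fails at once, and the conditional cost is again $W_t(X^y)$. When $|L_t|\ge m$, no arm is served in slot $t$, and (5) at $t+1$ bounds the conditional cost by $W_t(X^y)$. This proves (8).

*Step 2: delaying one server.* For $c\in[t,T+1]$, start from $X$ and use the plain rule with $m-1$ servers before slot $c$. From slot $c$ on, use $m$ servers, with either the plain rule or the promoted rule. Call the expected costs $Q(c)$ and $P(c)$, respectively. Then

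$$Q(t)=W_t(X),\qquad P(t)=P,\qquad Q(T+1)=P(T+1).$$

It therefore suffices to prove, for $t\le c\le T$, that

$$P(c)-P(c+1)\ge Q(c)-Q(c+1).\tag{9}$$

Run all four processes on the same shields. They agree before slot $c$. If $|L_c|\ge m$, none of them serves an arm in slot $c$, and both sides of (9) vanish. So assume $|L_c|<m$.

Let $A$ be the event that $\lambda\ge c$ and that the rule with $m-1$ servers does not serve $y$ in slots $t,\dots,c$. Outside $A$, promotion has no effect from slot $c$ on. Indeed, either it has expired, or by *P1* the arm $y$ is served anyway until it fails. So the complement of $A$ contributes equally to both sides of (9).

On $A$, let $S$ be the set served in slot $c$ with $m-1$ servers. Let $x$ be the first unlocked arm outside $S$. Then $x$ is $y$ or is ahead of $y$, and $|N_c(x)|=m$. In slot $c$:

- the runs for $Q(c+1)$ and $P(c+1)$ serve $S$;
- the run for $Q(c)$ serves $S\cup\{x\}$;
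- the run for $P(c)$ serves $S\cup\{y\}$.

Let $\tilde q$ and $\tilde k$ be the queue and count after serving $S$. For an unlocked arm $a\notin S$, define, with $D_a=c$,

$$\Delta(a)=v_{c+1}\big((\tilde q\setminus a,\ a),\tilde k+1\big)-v_{c+1}\big((a,\ \tilde q\setminus a),\tilde k\big).\tag{10}$$

By (5), $\Delta(a)\ge0$ for all values of the other $D_j$.

Condition on the shields born by time $c$. If $x$ is good in slot $c$, the two $Q$ runs coincide afterwards. If $x$ is bad, their expected costs differ by $\Delta(x)$, because *P3* lets us move $x$ to the head in the run for $Q(c+1)$.

Likewise, the two $P$ runs coincide if $y$ is good in slot $c$. If $y$ is bad, then $\lambda\ge c$ forces $\lambda=\infty$. The run for $P(c+1)$ then treats $y$ as the head until it fails, so the expected costs differ by $\Delta(y)$. Thus (9) reduces to

$$E\big[1_A\,1\{y\text{ bad at }c\}\,\Delta(y)\big]\ge E\big[1_A\,1\{x\text{ bad at }c\}\,\Delta(x)\big].\tag{11}$$

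*Step 3: comparing $x$ and $y$.* On $A$, let $I$ be the segment of the original queue $q$ from $x$ to $y$. The arm $x$ has not failed, since it is not behind $y$. If the rule with $m-1$ servers had served an arm of $I$ in a slot $r\le c$, then $|N_r(x)|\le m-1$. By *P1* this would give $x\in S$, which is false.

So no arm of $I$ has been served, and $I$ is still a segment of $\tilde q$. For a fixed segment $I$, the event that $y$ is unserved through slot $c$ and that this segment arises is therefore determined by the arms outside $I$.

Condition on $I$, on the shields born by time $c$ of the arms outside $I$, and on $\lambda\ge c$. The last event involves only shields that end before $c$. Hence the shields of arms in $I$ that end at $c$ or later keep their original independent laws. For each $a\in I$ unlocked in slot $c$, the conditional expectation of $1\{a\text{ bad at }c\}\Delta(a)$ is

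$$\Big(\prod_{j\in I}h_{f_j}(c)\Big)\int\Delta(a)\prod_{j\in I\setminus\{a\}}\nu_{f_j}(dD_j).\tag{12}$$

The prefactor does not depend on $a$. We show that the integral is nondecreasing as $a$ runs through the unlocked arms of $I$.

Let $a$ and $a'$ be consecutive unlocked arms of $I$, with locked arms $z_1,\dots,z_p$ between them, where $p\ge0$. In (10), the arm taken out of $\tilde q$ is unlocked and has no surviving shield, so its name is irrelevant. The integrals for $a'$ and $a$ thus differ only in that the first has the block $(a,z_1,\dots,z_p)$ where the second has $(z_1,\dots,z_p,a')$. The dates satisfy

$$f_a\le f_{z_1}\le\dots\le f_{z_p}\le f_{a'}.$$

Start from the integral for $a'$, and raise the date of $a$ to $f_{z_1}$. By Lemma 1(b) and $\Delta\ge0$, the integral does not increase.

The arms $a$ and $z_1$ now have the same date, and exchanging them leaves the integral unchanged. To see this, note that the place of $z_1$ is irrelevant while it is locked. The exchange may thus be postponed to slot $\ell_{z_1}+1$, and Lemma 2 applies to each term of (10).

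Repeat these two operations for $z_2,\dots,z_p$, and finally raise the date of $a$ to $f_{a'}$. The result is the integral for $a$, and no operation has increased the value. This proves (11), hence (9), and with (8) it proves (7). ■

We now finish the proof of the theorem. By Lemma 1(a), we may generate the arms from shields with dates $f_j=j-n$. Let $X_1$ have these dates, the queue $(1,\dots,n)$, no locks and $k=0$. Then $W_1(X_1)$ is the expected cost of round robin.

Follow any policy $\pi$, and maintain $X$ as follows. In each slot, inspect one at a time the unlocked arms that $\pi$ plays. The locked arms that it plays are known to be good. The inspection record therefore contains all observations of $\pi$, and $k$ counts its failures. The dates stay nondecreasing along the queue.

Consider an arm $y$ that is unlocked in slot $t$. Its inspections up to its last failure involved only shields born by $f_y$, and none of those reaches $t$. Its later inspections involved only shields ending by $\ell_y<t$. So, given the record and the randomization of $\pi$, its shields with $\sigma>f_y$ and $d\ge t$ have their original law. Lemma 4 then shows that an inspection cannot decrease $W_t(X)$ in conditional expectation.

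After the inspections of slot $t$, at least $m$ arms are locked. The rule would serve no arm in that slot, so $W_t(X)=W_{t+1}(X)$. Since $W_{T+1}(X)=g(k)$, we obtain

$$E[g(F_T^\pi)]\ge W_1(X_1),$$

which is (4).

It remains to show that round robin is myopic. Under this policy, all arms locked at the start of a slot are among the first $m$. Given the record, a locked arm is bad with probability 0, and an unlocked arm $j$ is bad with probability $h_{f_j}(t)$. The latter is nondecreasing along the queue. So each of the first $m$ arms is at least as likely to be good as each remaining arm. The queue is a function of the player's actual observations, so this inequality survives averaging over the side information. ■

The proof also covers players who choose the $m$ arms of a slot one at a time and see each outcome before the next choice.

## V. Necessity of Log-Convexity and Optimal Throughput

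**Theorem 2:** *Fix $1\le m<n$. Round robin is stochastically optimal for all initial states $s_j(t)=u_{t+a_j}$ with $a_1\ge\dots\ge a_n\ge0$ if and only if $u$ is log-convex.*

*Proof:* Sufficiency is Theorem 1. For necessity, fix $k\ge2$ and $T=2$. Take $a_j=k-1$ for $j\le m$ and $a_j=k-2$ for $j>m$. Compare round robin with the same policy started with arms $m$ and $m+1$ exchanged. Let simultaneous failures keep their queue order.

Consider the event that all $2m$ plays fail. On it, round robin plays arm $m$ only in slot 1 and arm $m+1$ only in slot 2. The other policy does the reverse, and the remaining plays agree. By (1), the two probabilities are $Cu_k^2$ and $Cu_{k-1}u_{k+1}$ with the same $C>0$. So (4) gives $u_k^2\le u_{k-1}u_{k+1}$.

The case $k=1$ always holds, because $u_2=u_1^2+P(Y=2)$. ■

Now let the arms be stationary, with $E[Y]<\infty$. A policy may discard its history and restart, so $\min_\pi E[F_T^\pi]$ is subadditive in $T$. Hence the optimal failure rate per play,

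$$\varphi(n,m)=\lim_{T\to\infty}\frac{\min_\pi E[F^\pi_T]}{mT},$$

exists.

**Theorem 3:** *Assume C1.*

*(a) As $n/m\to\infty$, $\varphi(n,m)\to 2E[Y]/E[Y(Y+1)]$. The limit is zero exactly when $Y$ has infinite variance.*

*(b) If $P(Y\ge k)=\Theta(k^{-\alpha})$ with $1<\alpha<2$, then, uniformly in $n>m\ge1$,*

$$\varphi(n,m)=\Theta\big((n/m)^{-(2-\alpha)/(\alpha-1)}\big).$$

*Proof:* Under round robin, a *visit* is a run of plays of one arm, ending with its next failure. Suppose it begins $a$ slots after the previous failure of that arm. Given the past, its length is distributed as $B_a$, where

$$P(B_a\ge k)=\sum_{i=1}^au_{a-i}P(Y\ge k+i-1).\tag{13}$$

The first visit to an arm has length $B_\infty$, with $P(B_\infty=k)=P(Y\ge k)/E[Y]$.

An earlier date only adds shields, so $B_a$ increases stochastically with $a$. By the renewal theorem it converges in law to $B_\infty$. Thus

$$M_a:=E[B_a]\ \uparrow\ M_\infty=\frac{E[Y(Y+1)]}{2E[Y]}.$$

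In case (b), summing (13) over $k$ gives $M_a\le Ca^{2-\alpha}$. Here and below, constants depend only on the law of $Y$.

*Lower bounds.* By Theorem 1, it suffices to consider round robin. First visits account for at most $nE[\min(B_\infty,T)]=o(T)$ expected plays. At most $F_T$ other visits begin by slot $T$. Their ages $a_i$ sum to at most $nT$, because the waiting periods of each arm are disjoint. Counting plays gives

$$mT-o(T)\le E\sum_iM_{a_i}.$$

Hence $\varphi\ge1/M_\infty$. In case (b), Hölder's inequality bounds the right side by $C(E[F_T])^{\alpha-1}(nT)^{2-\alpha}$. This gives $\varphi^{\alpha-1}\ge C^{-1}(m/n)^{2-\alpha}$.

*Upper bounds.* Form $m$ disjoint groups of $K=\lfloor n/m\rfloor\ge n/(2m)$ arms, and run single-play round robin on each. Every visit has age at least $K$, so its conditional length dominates $B_K$. The elementary renewal theorem gives $\varphi\le1/M_K$, which proves (a).

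For (b), suppose some arm of a group is good throughout an interval. Then that group fails at most $K-1$ times in the interval. For an interval of length $L$, the probability that there is no such arm is

$$(1-P(B_\infty>L))^K\le\exp(-\kappa KL^{1-\alpha})$$

for a constant $\kappa>0$.

Take $T=2^R$. Bisect $[1,T]$ repeatedly, stopping at intervals that have such an arm or have length 1. Each final interval contains at most $K$ failures. The number of final intervals is one more than the number of bisections. Taking expectations and letting $R\to\infty$, we get

$$\varphi\le K\sum_{r\ge1}2^{-r}\exp\big(-\kappa K2^{-r(\alpha-1)}\big).$$

Put $w_r=2^rK^{-1/(\alpha-1)}$. The right side equals

$$K^{-(2-\alpha)/(\alpha-1)}\sum_{r\ge1}w_r^{-1}\exp(-\kappa w_r^{1-\alpha}).$$

The summand is at most $C\min(w_r,w_r^{-1})$, and $w_{r+1}=2w_r$. So the sum is bounded uniformly in $K$. ■

## VI. Conclusion

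The optimality of myopic channel selection does not depend on a two-state Markov model, a scalar state, or a reset after every play. For renewal arms, round robin is stochastically optimal with any number of plays exactly when the renewal sequence is log-convex. This answers the question of [1] on multi-dimensional states for a broad class of arms, and it determines how optimal throughput scales under heavy tails.

Several questions remain open. Theorem 2 concerns the stochastic order, so a weaker condition might suffice for the expected reward alone. Our proof uses the fact that a served arm stays served until it fails, and so it does not cover budgets that decrease over time. Arms with several hidden bad states, for which a failure is not a reset, are also outside our model.
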